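# Smoothing Does Not Erase: One Repeated Graph Convolution Reaches the Message-Passing Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what a single graph convolutional (GCN) layer, with ReLU activation, rational weights and a label-dependent bias, can compute when it is repeated. The layer has no residual connection and no self-weight, so a node only ever sees its own state averaged with those of its neighbors. Such networks are commonly regarded as weaker than Color Refinement, and as losing information with depth.

We prove that they lose exactly one number. Given the graph size, a recurrent GCN computes precisely the computable functions that are invariant under Color Refinement and under scaling all neighbor counts by a common factor. One network of constant width serves graphs of all sizes. If the maximum degree is given as well, recurrent GCNs compute every computable Color Refinement invariant of connected graphs. The time overhead is $n^{O(r+1)}$ when Color Refinement stabilizes in $r$ rounds. In particular, recurrent GCNs emulate any polynomial-time graph algorithm in polynomial time on almost all graphs.

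## 1 Introduction

**Graph Convolutional Networks.** The GCN of Kipf and Welling (2017) is among the most widely used graph neural networks (GNNs). We study its layer in the form

$$H\mapsto \operatorname{ReLU}(\hat A H W+XU). \tag{1}$$

Here $\hat A$ is the symmetrically normalized adjacency matrix with self-loops, and $X$ is the one-hot matrix of node labels. On unlabeled graphs $XU$ is the usual bias. On labeled graphs it is a bias that depends on the label.

Color Refinement bounds the power of all message-passing architectures (Morris et al. 2019; Xu et al. 2019). There are three reasons to expect (1) to stay well below that bound.

1. It averages rather than sums, and it applies only one layer of neurons between aggregations (Xu et al. 2019).
2. It gives a node no access to its own previous state. Geerts, Mazowiecki and Pérez (2021) add a self-weight in order to bring GCNs up to Color Refinement.
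3. Repeated averaging makes node states alike. This is known as *oversmoothing* (Li, Han and Wu 2018). For bias-free layers with sufficiently small weights, Oono and Suzuki (2020) prove that it is exponentially fast. Large random weights can avoid it (Epping et al. 2024), but that does not tell us which functions can be computed.

**Recurrent Graph Neural Networks.** A recurrent GNN applies the same layer for a number of steps that depends on the input. We consider *uniform* expressivity: a single network must be correct on graphs of all sizes. Recurrent GNNs have been related to bisimulation and logic (Pflueger, Tena Cucala and Kostylev 2024; Ahvonen et al. 2024) and to arithmetic circuits (Barlag et al. 2026). Results on one-dimensional GNNs (Bravo, Kozachinskiy and Rojas 2024; Kojelis and Lutz 2026) address a different question, that of telling nodes apart.

The closest work, and our starting point, is that of Rosenbluth and Grohe (2025). They show that recurrent GNNs that know the graph size compute all computable invariants of Color Refinement, with polynomial overhead. Their layer applies a multilayer perceptron to two arguments: the node's own state and the sum of its neighbors' states. They ask whether repetition can recover what aggregation loses, and they recover it by letting every node run a Turing machine on a private tape.

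In (1) nothing is private, because the tape itself passes through the aggregation at every step. The first recurrent GNNs had the same restriction. The models of Scarselli et al. (2009) and of Gallicchio and Micheli (2010) update a node from labels and from its neighbors' states, and so do implicit GNNs (Gu et al. 2020). We ask whether repetition can recover what aggregation loses even when the loss includes the node's own memory.

**New Results.** We show that it can. For the layer (1), with constant width and rational weights, we prove the following.

1. Given the graph size, it computes a function if and only if that function is computable and is invariant under Color Refinement up to a common scaling of the neighbor counts (Thm. 4.2).
2. Given also the maximum degree, it reaches the full message-passing limit on connected graphs, for both node and graph functions (Cor. 5.1).
3. It emulates every polynomial-time graph algorithm in polynomial time on almost all graphs (Cor. 5.2).
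4. One fixed pair of matrices $W,U$ suffices for all functions in item 1 (Cor. 5.3).

The architecture is much weaker than that of Rosenbluth and Grohe, and our time bound is weaker too. It is polynomial when the number of Color Refinement rounds is bounded, and $2^{O(n\log n)}$ in general. Like theirs, our result assumes exact arithmetic.

We borrow the neural stack encoding from Siegelmann and Sontag (1995). The reconstruction of a graph from its color statistics is due to Otto (1997) and Kiefer, Schweitzer and Selman (2022), and its use for GNNs to Rosenbluth and Grohe. Separating nodes by counting walks is also classical (Powers and Sulaiman 1982). The new part is a way of computing with data that never stops diffusing.

**Roadmap.** Section 3 describes the information available to a GCN. Section 4 states the main theorem and reduces it to two lemmas about an intermediate model. Section 5 gives consequences. The proofs are in the appendix.

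## 2 Preliminaries

Graphs are finite, simple and undirected. Each node $v$ has a label $\operatorname{lab}(v)$ from a fixed finite set $\Sigma$. We write $n=|G|$ and state asymptotic bounds for $n\ge2$.

Let $N[v]$ consist of $v$ and its neighbors, and let $d(v)=|N[v]|$. *Degree* always refers to $d$. For the adjacency matrix $A$ and $D=\operatorname{diag}(d)$, put

$$\hat A=D^{-1/2}(A+I)D^{-1/2},\qquad P=D^{-1}(A+I).$$

The matrix $P$ is stochastic, and $D^{-1/2}\hat A=PD^{-1/2}$. We write $\mathbf 1_S$ for the indicator vector of a set $S$, and $\|\cdot\|$ for the maximum norm.

Color Refinement starts with $\operatorname{cr}^{(0)}(v)=\operatorname{lab}(v)$. The color $\operatorname{cr}^{(t+1)}(v)$ consists of $\operatorname{cr}^{(t)}(v)$ and the multiset of the $\operatorname{cr}^{(t)}$-colors of the neighbors of $v$. Let $r(G)$ be the least $t$ for which $\operatorname{cr}^{(t)}$ and $\operatorname{cr}^{(t+1)}$ induce the same partition. This is the *stable* partition, and $r(G)<n$.

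Fix a finite output alphabet $\Gamma$, some of whose symbols are *final*. A *node function* $F$ maps each pair $(G,v)$ to a word in which the last symbol, and no other, is final. If all symbols are final, $F$ is a classifier. With two ordinary symbols and an end marker, $F$ outputs arbitrary bit strings.

As in Rosenbluth and Grohe (2025), $F$ is *mp-invariant* if $F(G,v)=F(G',v')$ whenever $|G|=|G'|$ and $v,v'$ have the same color in every round.

## 3 Convolution Information

A partition $V_1,\dots,V_\ell$ of a connected component is *equitable* if labels are constant on its classes and the number $Q_{ij}=|N[v]\cap V_j|$ is the same for all $v\in V_i$. We call $Q$ its *quotient*. The stable partition restricts to an equitable partition of each component.

**Definition 3.1.** The pairs $(G,v)$ and $(G',v')$ are *proportional* if $|G|=|G'|$ and the components of $v$ and $v'$ have equitable partitions $(V_i)$ and $(V_i')$ such that:

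- $V_i$ and $V_i'$ have the same label for every $i$;
- $v\in V_i$ and $v'\in V_i'$ for some $i$;
- the quotients satisfy $Q'=\lambda Q$ for some $\lambda>0$.

A node function is *conv-invariant* if it agrees on proportional pairs.

The case $\lambda=1$ describes exactly the pairs of equal size that have equal colors in all rounds (Rosenbluth and Grohe 2025, appendix). Conv-invariance therefore discards one further number, the scale of $Q$. For example, it does not distinguish unlabeled regular graphs of the same size.

The first lemma is a scaled version of Otto's reconstruction.

**Lemma 3.2.** Let $(V_i)$ be an equitable partition of a component of $G$, with quotient $Q$ and maximum degree $\Delta$. From $n$, the class labels and the matrix $Q/\Delta$, one can compute in time polynomial in $n$ a graph $G'$ and nodes $v_i'$ such that $(G',v_i')$ is proportional to $(G,v)$ for all $v\in V_i$.

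The second lemma explains why smoothing does not erase. A difference that is visible after one averaging step keeps reappearing, although faintly.

**Lemma 3.3.** Suppose $(Px)(v)\neq(Px)(v')$ for a vector $x$. Then among any $n$ distinct odd positive integers there is an $m$ with $(P^mx)(v)\ne(P^mx)(v')$.

## 4 Main Result

**Definition 4.1.** A *recurrent GCN* (R-GCN) of width $m$ consists of matrices $W\in\mathbb Q^{m\times m}$ and $U\in\mathbb Q^{|\Sigma|\times m}$, vectors $h,h'\in\mathbb Q^m$, and a readout vector $c_\gamma\in\mathbb Q^m$ for each $\gamma\in\Gamma$. Its run on $G$ is

$$H_0(v)=h+nh',\qquad H_{t+1}=\operatorname{ReLU}(\hat AH_tW+XU).$$

Node $v$ *emits* $\gamma$ at time $t$ if $H_t(v)\cdot c_\gamma>0$. It *finishes* when it first emits a final symbol, and its output is the word emitted up to and including that time. The output is undefined if $v$ never finishes, or if it emits two symbols at once by the time it finishes.

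For a classifier, a node thus returns the first class whose score becomes positive.

**Theorem 4.2.** A node function $F$ is computed by an R-GCN if and only if it is computable and conv-invariant.

Furthermore, if $F$ is computable in time $T(n)$, then the R-GCN can be chosen so that on every graph $G$ all nodes finish within $n^{O(r(G)+1)}\,T(n)$ steps.

### 4.1 Intermediate Reduction

The intermediate model is a Turing machine that cannot see the graph, but can run experiments on diffusing signals. Fix a component $C$ with maximum degree $\Delta$, and put

$$\sigma(v)=\sqrt{\Delta/d(v)}\in[1,\sqrt n\,].$$

Time is divided into *ticks* of $\kappa$ steps, where $\kappa$ is a sufficiently large odd absolute constant.

**Definition 4.3.** A *unit* holds two vectors $y,w\in\mathbb R^C$, three numbers $\theta,\theta',\alpha$ called *dials*, and a number $\rho$. Every step multiplies $y$ and $w$ by $P$. In each tick the unit executes at most one of the following instructions.

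- $\operatorname{push}(b)$, for $b\in\{0,1\}^3$: replace $(\theta,\theta',\alpha)$ by $((\theta,\theta',\alpha)+b)/2$.
- $\operatorname{pop}(b)$: the inverse of $\operatorname{push}(b)$.
- Change $\rho$ by $\pm\frac12$.
- Halve $y$, or halve $w$.
- $\operatorname{move}$: replace $(y,w)$ by $(y+w,0)$.
- $\operatorname{fire}(a)$, for $a\in\Sigma$: with $s(v)=[\operatorname{lab}(v)=a]\,\sigma(v)+y(v)-\rho$, compute the vector
$$\tau=\operatorname{ReLU}(s-\theta)-\operatorname{ReLU}(s-\theta-\alpha)-\operatorname{ReLU}(s-\theta')+\operatorname{ReLU}(s-\theta'-\alpha).\tag{2}$$
An *inner* fire adds $\tau$ to $w$. An *outer* fire sends $\tau$ out of the unit.

A fire is *sharp*, and *selects* the set $S$, if $\alpha>0$, $\theta+3\alpha\le\theta'$, and

$$s(v)\in[\theta+2\alpha,\ \theta'-\alpha]\ \text{ for }v\in S,\qquad s(v)\notin(\theta-\alpha,\ \theta'+2\alpha)\ \text{ for }v\notin S.$$

In that case $\tau=\alpha\mathbf 1_S$.

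We use two units. Each fires at a fixed step of the tick, right after the multiplication by $P$, and the second unit does so one step after the first. If the first unit sends out $\tau$, then $P\tau$ is added to the second unit's $s$ in the same tick.

**Definition 4.4.** An *experiment* of length $L$ lists instructions for both units for $L$ consecutive ticks, starting with all values zero. The second unit makes exactly one outer fire, in the last tick. The experiment is *valid* if this fire is sharp and all values other than $\rho$ stay in $[0,1]$.

A *probing algorithm* is a multitape Turing machine with input $n$. It may write down a valid experiment, and then either ask whether the selected set is empty or make the selected nodes emit a symbol. Its *cost* is its running time plus the total length of its experiments. It computes $F$ if, on every component of every graph, each node $v$ emits the word $F(G,v)$.

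**Lemma 4.5.** Every conv-invariant node function that is computable in time $T(n)$ is computed by a probing algorithm of cost $n^{O(r(G)+1)}\,T(n)$.

The idea is to select the known classes one after another and superpose their indicators in $y$. By Lemma 3.3, the value $y(v)$ then identifies the next color of $v$.

The difficulty is that a signal of age $k$ may need a threshold of about $kn\log n$ bits, while a dial takes in only one bit per tick. A threshold that is loaded after its signal was created can never catch up. We therefore stack all thresholds in the dials before the signals exist. Each one is in place as soon as its predecessors have been popped, and its length is paid for only after it has been used.

### 4.2 Reduction to R-GCN

**Lemma 4.6.** For every probing algorithm that computes a node function, there is an R-GCN that computes the same function. On a component where the algorithm has cost $c$, the R-GCN takes $O(n^4c)$ steps.

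Three gaps have to be closed.

1. *A memory gap.* No node can keep a tape. All nodes therefore hold the same tape, each up to its own positive factor. Averaging preserves states of this form, and so does ReLU.
2. *A scale gap.* Those factors vary with the node and with time, so they cannot serve as the unit for thresholds. A separate register converges to a unit that can.
3. *A feedback gap.* All nodes must receive exactly the same answer, or their tapes would diverge. Smoothing carries a nonzero signal to every node, where it is amplified and clipped.

Lemmas 4.5 and 4.6 give the "if" direction of Theorem 4.2 and the time bound.

## 5 Further Results

The missing number can be supplied. In an R-GCN *with degree input*, the initial state is $h+nh'+\Delta h''$, where $\Delta$ is the maximum degree in the node's component. On a connected graph, all nodes still start in the same state.

**Corollary 5.1.** R-GCNs with degree input compute exactly the computable mp-invariant node functions. On connected graphs they also compute, at every node, every computable graph function that agrees on graphs not distinguished by Color Refinement. The time bound of Theorem 4.2 holds in both cases.

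On typical graphs, neither the degree input nor the invariance assumption is needed.

**Corollary 5.2.** Let $F$ be an isomorphism-invariant node function that is computable in polynomial time. Some R-GCN computes $F$ in polynomial time on a $1-o(1)$ fraction of the graphs on $\{1,\dots,n\}$, under every labeling of these graphs.

The layer need not depend on the task.

**Corollary 5.3.** For fixed $\Sigma$ and $\Gamma$ there are $W$, $U$, $h'$ and readout vectors such that every computable conv-invariant node function is computed for a suitable choice of $h$.

Finally, labels do have to enter through the bias.

**Proposition 5.4.** Let $|\Sigma|\ge2$. If labels may affect $H_0(v)$ but not the bias, then some computable conv-invariant classifier is computed by no network.

## 6 Concluding Remarks

A residual connection, a self-weight and an injective aggregation are all unnecessary for reaching the message-passing limit. Repeating one graph convolution is enough, up to one number that normalization removes. Oversmoothing is therefore not a limit on what the layer can express. Our theorem makes no claim about training, or about arithmetic of bounded precision.

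Three questions remain open.

1. Is a polynomial overhead possible on all graphs? We suspect that it is not. This would mean that self-connections buy speed rather than expressivity.
2. In our construction a node emits its answer for a single step. Can all nodes be made to hold their answers permanently?
3. Does an analogous theorem hold for the unnormalized matrix $A+I$? Our proof relies on the normalization to keep the dials steady.

## Appendix A: Convolution Information

**Proof of Lemma 3.2.** Try all $\Delta',b_1\in\{1,\dots,n\}$, and put $Q'=\Delta'\cdot(Q/\Delta)$. The support of $Q$ is symmetric and connected, so the equations $b_iQ'_{ij}=b_jQ'_{ji}$ determine $b_2,\dots,b_\ell$. Accept a choice if $Q'$ and all $b_i$ are integral and, for all $i,j$,

$$\textstyle\sum_i b_i\le n,\qquad Q'_{ij}\le b_j,\qquad b_i(Q'_{ii}-1)\text{ is even}.$$

The true values $\Delta'=\Delta$ and $b_i=|V_i|$ are accepted, so some choice is.

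For an accepted choice, create classes of sizes $b_i$ with the given labels. Put a $(Q'_{ii}-1)$-regular circulant graph on class $i$. For $i<j$, go through the nodes of class $i$ and join each to the next $Q'_{ij}$ nodes of class $j$, in cyclic order. Every node of class $j$ receives $b_iQ'_{ij}/b_j=Q'_{ji}$ edges. Add isolated nodes until there are $n$ nodes.

Let $v_i'$ be any node of class $i$. Its component meets every class, and the induced partition of that component has quotient $Q'$. ∎

**Proof of Lemma 3.3.** The matrix $P$ is similar to the symmetric matrix $\hat A$. Hence $(P^mx)(v)-(P^mx)(v')=\sum_\lambda c_\lambda\lambda^m$, where the sum runs over at most $n$ real eigenvalues. For odd $m$ this equals $\sum_{\lambda>0}(c_\lambda-c_{-\lambda})\lambda^m$, with missing coefficients read as zero.

This is an exponential sum with at most $n$ distinct positive bases, and it is nonzero at $m=1$. Such a sum has at most $n-1$ real zeros: divide by one exponential, differentiate, and apply Rolle's theorem and induction. ∎

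## Appendix B: Main Result

### The "Only If" Direction of Theorem 4.2

Suppose $H_t$ has the value $x_j$ throughout class $V_j$ of an equitable partition. Then $\hat AH_t$ has the value $\sum_jQ_{ij}x_j/\sqrt{d_id_j}$ on $V_i$, where $d_i=\sum_jQ_{ij}$. Scaling $Q$ does not change this expression. By induction on $t$, the roots of proportional pairs have the same state at all times.

All entries of $H_t$ are explicitly given real algebraic numbers. Their signs are decidable, so the run can be simulated. ∎

### Proof of Lemma 4.5

Put $\mu=1/(16n^3)$. A *candidate* is a number $\sqrt{i/j}$ with $1\le j\le i\le n$. Every $\sigma(v)$ is a candidate, and distinct candidates differ by at least $n^{-2}/(2\sqrt n)\ge8\mu$.

**Scripts.** A *word* is a sequence $\omega=b_1\cdots b_k$ of bit triples. The dials *hold $\omega$ above* $t\in[0,1)^3$ if

$$(\theta,\theta',\alpha)=\textstyle\sum_i2^{-i}b_i+2^{-k}t.$$

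Pushing $b_k,\dots,b_1$ onto $t$ produces this value. Popping $b_1,\dots,b_k$ restores $t$.

A *script* is a pair $(I,\omega)$, where $I$ is a list of $|I|$ ticks of instructions for one unit, subject to three conditions:

- it contains no pushes and no outer fires;
- its pops spell $\omega$;
- every fire is followed by a pop before the next fire and before the end.

A *run from* $(y_0,t)$ starts with $y=y_0$, $w=0$, $\rho=0$, and the dials holding $\omega$ above $t$. Its *result* is the vector $y$ that a fire in tick $|I|+2n+1$ would read, if only $\rho$ is adjusted after $I$ ends. The *signal* $f$ of the script is the result of the run from $(0,0)$. Define

$$M_I=16n^3\big(4\,(n!)^\kappa\big)^{|I|+2n},\qquad \beta(M)=\lceil\log_2M\rceil+5.$$

The script is *reliable* if $\|f\|\le\mu$ and every run with $0\le y_0\le2^{-\beta(M_I)}$ has the following properties:

- $y$ and $w$ stay in $[0,1]$, and the run ends with $w=0$ and $\rho=0$;
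- each fire is sharp, and selects a set that does not depend on $(y_0,t)$.

The *signature* of a node $v$ is $(\operatorname{lab}(v),\sigma(v),f(v))$. The *classes* of the script are the sets of nodes with equal signature. The empty script is reliable, with $f=0$.

**Lemma B.1.** Let $(I,\omega)$ be reliable. The entries of $f$ are multiples of $1/M_I$. If $0\le y_0\le2^{-\beta(M_I)}$, then the result of the run from $(y_0,t)$ is within $\|y_0\|+t_3$ of $f$.

*Proof.* Let the $i$-th fire select $S_i$, and let $\alpha_i$ be the third dial at that moment. All other operations on $y$ and $w$ are linear and commute with $P$. The result is therefore

$$2^{-m_0}P^{k_0}y_0+\sum_{i\ge1}2^{-m_i}\alpha_i\,P^{\kappa k_i}\mathbf 1_{S_i}.\tag{3}$$

Here $m_i\le|I|$ counts halvings, and for $i\ge1$ the number $k_i\le|I|+2n$ is the age of the $i$-th fire in ticks. These numbers depend only on $I$.

For $t=0$, each $\alpha_i$ is a multiple of $2^{-|I|}$. The entries of $P$ are multiples of $1/n!$. This proves the first claim.

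For general $t$, the value $\alpha_i$ increases by $2^{-l_i}t_3$, where $l_i$ is the number of pops after the $i$-th fire. The $l_i$ are distinct positive integers, so the increases sum to at most $t_3$. Since $P$ is stochastic, the second claim follows. ∎

**Lemma B.2 (Selection).** Let $(I,\omega)$ be reliable, let $M$ be a multiple of $M_I$, and put $\varepsilon=2^{-\beta(M)}$. Let $\sigma_0$ be a candidate, and let $J\subseteq[0,2\mu]$ be a closed interval with endpoints in $\frac1M\mathbb Z$. In time polynomial in $n$ and $\log M$ one can compute a word $\omega'$ of length $\beta(M)$, whose third component is $0\cdots01$, and a number $\rho_0$ with the following property.

Run $I$ with $0\le y_0\le\varepsilon$ and with the dials holding $\omega\omega'$ above any $t$. Use the next $2n$ ticks to raise $\rho$ to $\rho_0$. Then execute $\operatorname{fire}(a)$, with a vector $z$ added to $s$, where $f+z$ has entries in $[0,2\mu]\cap\frac1M\mathbb Z$. This fire is sharp and selects

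$$S=\{v:\operatorname{lab}(v)=a,\ \sigma(v)=\sigma_0,\ (f+z)(v)\in J\}.$$

*Proof.* Choose $\rho_0\in\frac12\mathbb Z$ with $\sigma_0-\rho_0\in[\frac14,\frac34)$. Then $\frac12\le\rho_0\le n$, so $2n$ ticks suffice to reach it. Put

$$x=\sigma_0-\rho_0+\min J-\tfrac1{2M},\qquad x'=\sigma_0-\rho_0+\max J+\tfrac1{2M}.$$

Both numbers lie in $[\frac18,\frac{15}{16}]$. Let the first two components of $\omega'$ approximate $x$ and $x'$ within $\varepsilon$. At the fire we then have

$$|\theta-x|\le2\varepsilon,\qquad|\theta'-x'|\le2\varepsilon,\qquad\varepsilon\le\alpha<2\varepsilon.$$

This $\alpha$ is the third component of the value above which $\omega$ was held. By Lemma B.1, $s$ is within $3\varepsilon$ of

$$s^*(v)=[\operatorname{lab}(v)=a]\,\sigma(v)+(f+z)(v)-\rho_0.$$

For $v\in S$, the value $s^*(v)$ lies in $[x,x']$, at distance at least $\frac1{2M}$ from both ends. For $v\notin S$, it lies at distance at least $\frac1{2M}$ from $[x,x']$. There are three cases.

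- If $\operatorname{lab}(v)\ne a$, then $s^*(v)<0$.
- If $\operatorname{lab}(v)=a$ and $\sigma(v)\neq\sigma_0$, then $|\sigma(v)-\sigma_0|\ge8\mu$, whereas $f+z$ and $J$ lie in $[0,2\mu]$ and $\frac1M\le\mu$.
- Otherwise $(f+z)(v)$ is a multiple of $\frac1M$ outside $J$.

Since $\frac1{2M}\ge16\varepsilon$, the margins between $s$ and $\theta,\theta'$ are at least $11\varepsilon>2\alpha$. Also $\theta'-\theta\ge28\varepsilon>3\alpha$. So the fire is sharp. ∎

**Measurements.** Let $(I,\omega)$ be reliable. A probing algorithm can make the following two measurements, each at a cost polynomial in $n$ and $|I|$.

*(M1) List the signatures that occur.* Use the second unit alone. Push $\omega\omega'$ and proceed as in Lemma B.2, with $M=M_I$ and $z=0$. This is a valid experiment. For each label and each candidate, bisect the grid in $[0,2\mu]$ repeatedly, discarding the intervals whose selected set is empty. At each depth at most $n$ intervals survive.

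*(M2) For a class $B$, list the pairs consisting of the signature of $v$ and $(P\mathbf 1_B)(v)$.* Put $\varepsilon=2^{-\beta(M_I)}$. Load both units, and then run $I$ on both in lockstep. The first unit selects $B$ with an outer fire, using Lemma B.2 with $M=M_I$, $t=0$ and a one-point interval. It sends out exactly $\varepsilon\mathbf 1_B$, so the second unit fires with $z=\varepsilon P\mathbf 1_B$. Apply Lemma B.2 to the second unit with $M=M_I\,n!/\varepsilon$, and bisect as before. Since $0\le z\le\varepsilon<1/M_I$, the value $(f+z)(v)$ determines both $f(v)$ and $z(v)$.

**Lemma B.3 (Refinement).** Given a reliable script $(I,\omega)$, a probing algorithm can find, at a cost polynomial in $n$ and $|I|$, a reliable script of length at most $n^{O(1)}(|I|+1)$ with the following properties.

1. If $v,v'$ lie in the same new class, then $|N[v]\cap B|=|N[v']\cap B|$ for every old class $B$.
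2. Every set selected by the new script is an old class or is selected by the old script.

*Proof.* Obtain the signatures of the old classes $B_1,\dots,B_\ell$ by (M1). Put $\beta=\beta(M_I)$, $\varepsilon=2^{-\beta}$ and $K=2n\ell$.

For each $j\in\{1,\dots,n^2K\}$ we define a script $(I_j,\omega^*)$ that consists of $K$ blocks. Block $i$ is assigned the class $B(i)=B_{\lceil i/(2n)\rceil}$. Let $\omega_i'$ be the word that Lemma B.2 provides for this class with $M=M_I$. The block does the following.

1. Execute $I$.
2. Raise $\rho$ within $2n$ ticks, and select $B(i)$ with an inner fire.
3. Return $\rho$ to $0$ within $2n$ ticks, and pop $\omega'_i$.
4. Halve $w$ exactly $ij$ times within $n^2K^2$ ticks.
5. Execute $\operatorname{move}$, and then halve $y$ exactly $\beta$ times.

Idle ticks fill each phase to its stated length. One further idle tick is added if needed to make the common block length odd. The word is $\omega^*=\omega\omega_1'\,\omega\omega_2'\cdots\omega\omega_K'$. Since $\beta=O((|I|+n)\,n\log n)$, the length bound holds.

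*Reliability.* Suppose a block starts with $0\le y\le\varepsilon$. By the reliability of $I$ and Lemma B.2, all its fires are sharp and select the intended sets. After the fire in phase 2 we have $y\le\mu+3\varepsilon$ and $w\le2\varepsilon$. Thus $y\le1$ after the move, and $y\le\varepsilon$ when the block ends. The first block meets the assumption because $\beta(M_{I_j})\ge\beta$, so by induction all blocks do. The signal is at most $\varepsilon\le\mu$. Hence every $(I_j,\omega^*)$ is reliable and has property 2.

*Separation.* The word $\omega^*$ and the times of all fires are independent of $j$. Only phase 4 depends on $j$, and during that phase $w$ contains just the contribution of phase 2. By (3), the signal of $I_j$ is

$$f_j=f_*+\sum_{i=1}^K(2^{-j})^i\,c_i\,P^{\kappa k_i}\mathbf 1_{B(i)},$$

where the vector $f_*$, the numbers $c_i>0$ and the ages $k_i$ do not depend on $j$. So $f_j(v)=p_v(2^{-j})$ for a polynomial $p_v$ of degree at most $K$.

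Let $\Pi$ be the partition by $(\operatorname{lab}(v),\sigma(v),p_v)$. It refines the classes of every $I_j$. Two distinct polynomials agree for at most $K$ values of $j$, and there are fewer than $n^2$ pairs of nodes. Hence for some $j$ the classes of $I_j$ are exactly those of $\Pi$. The same is then true of every $j$ that maximizes the number of classes. The algorithm finds such a $j$ by (M1) and returns $(I_j,\omega^*)$.

Let $v,v'$ lie in one class of $\Pi$. Comparing coefficients shows that $P^{\kappa k_i}\mathbf 1_{B(i)}$ agrees at $v$ and $v'$ for every $i$. Consecutive ages differ by the odd block length, and $\kappa$ is odd. So for each old class $B$, exactly $n$ of its $2n$ distinct exponents $\kappa k_i$ are odd. Lemma 3.3 gives $(P\mathbf 1_B)(v)=(P\mathbf 1_B)(v')$. Finally, $\sigma(v)=\sigma(v')$ means $d(v)=d(v')$, and property 1 follows. ∎

**The algorithm.** Start with the empty script. Use (M2) to test whether $P\mathbf 1_B$ is constant on every class, for every class $B$. Labels and degrees are constant on classes, so the test succeeds exactly when the partition is equitable. If it fails, apply Lemma B.3 and test again.

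Let $\Pi_t$ be the partition after $t$ refinements. We claim that $\Pi_t$ refines $\operatorname{cr}^{(t)}$ on $C$. This is clear for $t=0$. Suppose it holds for $t$, and let $v,v'$ lie in one class of $\Pi_{t+1}$. By property 1, $N[v]$ and $N[v']$ carry the same multiset of $\operatorname{cr}^{(i)}$-colors for every $i\le t$. The labels of $v$ and $v'$ agree. Whenever their $\operatorname{cr}^{(i)}$-colors agree, removing one copy of that color from both multisets shows that their $\operatorname{cr}^{(i+1)}$-colors agree. Induction on $i$ proves the claim.

Conversely, $P$ preserves the vectors that are constant on stable classes. By (3), property 2 and induction, every signal is such a vector, and every class is a union of stable classes of $C$. Hence the test succeeds after at most $r(G)$ refinements. All scripts used have length $n^{O(r(G)+1)}$.

At that point the algorithm knows $Q/\Delta$, because

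$$Q_{ij}/\Delta=(P\mathbf 1_{B_j})(v)\,/\,\sigma(v)^2\qquad\text{for }v\in B_i.$$

It applies Lemma 3.2 and computes $F(G',v_i')$ for each $i$. By conv-invariance, this is the required output on $B_i$. The algorithm makes $B_i$ emit it, using one experiment from Lemma B.2 per symbol. The total cost is $n^{O(r(G)+1)}T(n)$. ∎

### Proof of Lemma 4.6

**Registers.** Put $g(v)=d(v)^{-1/2}$. Consider a system

$$R_0(v)=g(v)\,(h+nh'),\qquad R_{t+1}=\operatorname{ReLU}\big(PR_tW_1+D^{-1/2}XW_2\big)\,W_3$$

with rational parameters. We call the columns of $R_t$ *registers*. Define an R-GCN by

$$E=\begin{pmatrix}W_3\\ I\end{pmatrix},\qquad W=E\,(W_1\ \ 0),\qquad U=(W_2\ \ 0),\qquad H_0(v)=(0,\ h+nh').$$

ReLU commutes with positive scaling, and $D^{-1/2}\hat A=PD^{-1/2}$. By induction, $R_t=D^{-1/2}H_tE$. In particular, the sign of a register is the sign of a linear readout.

It therefore suffices to describe a register system. In each step all registers are first multiplied by $P$; we write $\bar x$ for the averaged value of a register $x$. Each new value is then a linear combination of ReLUs of linear forms in the averaged registers and in the numbers $[\operatorname{lab}(v)=a]\,g(v)$. Such combinations include every linear form and the minimum of any two linear forms.

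Components do not interact, so fix a component $C$ and put $u=\Delta^{-1/2}=\min_Cg$.

**The controller.** Let $\varphi$ be the register with $\varphi_0=g$ and $\varphi_{t+1}=P\varphi_t$. Then $u\le\varphi_t\le1$.

We run the probing algorithm, together with the bookkeeping described below, on a machine with finitely many binary stacks and a counter that initially holds $n$. We use the encoding of Siegelmann and Sontag (1995). The control state is one-hot, and a stack $b_1b_2\cdots b_k$ is stored as $x=\sum_i(2b_i+1)4^{-i}$. With $\operatorname{sat}(x)=\operatorname{ReLU}(x)-\operatorname{ReLU}(x-1)$, the operations are as follows.

- The top bit is $\operatorname{sat}(4x-2)$, and nonemptiness is $\operatorname{sat}(4x)$.
- Pushing or popping a given bit is an affine map.
- The counter is tested by $\operatorname{sat}$ and decremented by subtracting a bit.
- A value $x\in[0,1]$ is selected by a bit $b$ through $\operatorname{ReLU}(x+b-1)$.

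One transition is thus computed by a layered ReLU circuit whose depth does not depend on the machine. Pad it to depth $\kappa$, and replace its biases by a coordinate of value $1$ that is passed from layer to layer. Arrange the layers in a ring, with one register per neuron. Initially only the input layer is nonzero. Then exactly one layer is nonzero at each step, and one transition takes one tick.

Let $\xi_t$ be the state of this ring when it runs in isolation. In the register system, its state at node $v$ is exactly $\varphi_t(v)\,\xi_t$. Indeed, averaging turns this into $\varphi_{t+1}(v)\,\xi_t$, and the update is positively homogeneous. The ring will receive one outside input, the answer to a query. We check below that this input is also the same multiple of $\varphi_t(v)$ at every node.

For each instruction, the controller has a *pulse* register. It equals $\varphi_t$ at one chosen step of a tick in which the instruction is issued, and $0$ otherwise. To perform an experiment, the machine first writes its instruction list on stacks, and then issues one entry per tick.

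**Calibration.** Let $\psi_0=g$ and $\psi_{t+1}=\min(P\psi_t,\,g)$. The vector $\delta_t=\psi_t-u$ has entries in $[0,1]$, vanishes at the nodes of degree $\Delta$, and satisfies $\delta_{t+1}\le P\delta_t$. So $\delta_t(v)$ is at most the probability that the $P$-walk from $v$ avoids those nodes for $t$ steps.

The commute time between two nodes equals $\sum_{v\in C}d(v)$ times their effective resistance (Chandra et al. 1989). Expected hitting times are therefore at most $n^3$. Applying Markov's inequality to successive periods of $2n^3$ steps gives

$$1\le\psi_t/u\le1+\sqrt n\cdot2^{-\lfloor t/(2n^3)\rfloor}.\tag{4}$$

**The units.** Each of the six values of a unit gets a register. It starts at $0$ and represents $u$ times that value. The constant $1$ in an instruction is represented by $\bar\psi$. The term $[\operatorname{lab}(v)=a]\,\sigma(v)$ is represented exactly, by $[\operatorname{lab}(v)=a]\,g(v)$.

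For a linear form $x$ and a pulse $b$, define the gate

$$[x]_b=\operatorname{ReLU}(x+4\bar b)-\operatorname{ReLU}(x-4\bar b)-4\bar b.$$

It is exactly $0$ when the pulse is off. It is exactly $x$ when the pulse is on and $|x|\le4u$. Every instruction other than a fire changes some registers by linear forms, and we implement it by adding the gated changes. We implement one more instruction, *clear*, in the same way. It subtracts each of the six registers from itself.

A fire takes two steps. First, an auxiliary register is set to $[\bar\alpha]_b$. Then (2) is evaluated with this register in place of $\alpha$. There is one auxiliary register for each unit, label and destination. When it is $0$, the expression (2) vanishes identically. The destinations are:

- the unit's own register $w$, to which the value is added;
- for the first unit, a link register, whose averaged value is added to the second unit's $s$;
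- for the second unit, a probe register $p$ and a readout register $o_\gamma$ for each $\gamma\in\Gamma$.

The auxiliary, link, probe and readout registers are overwritten at every step. The pulses of the second unit come one step after those of the first.

**Accuracy.** Consider a valid experiment of length $L$, started with all unit registers exactly $0$. After it, the controller brings the nominal value of each $\rho$ back to $0$ and issues *clear*.

If $\psi$ were exactly $u$, the registers divided by $u$ would follow Definition 4.3, and every active gate would have an argument of size at most $u$. Now suppose that $\|\psi_t/u-1\|\le\eta$ throughout. As long as the active gates have arguments of size at most $4u$, each step is Lipschitz in the maximum norm, with a constant that does not depend on the graph. By induction, all errors are at most $2^{c_0L}\eta$ in units of $u$, for a constant $c_0$, provided this bound is at most $1$.

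At the last fire, $\alpha$ is a positive multiple of $2^{-L}$. Before the experiment, the controller waits for $O(n^3(L+\log n))$ steps. By (4), this makes the errors in $s-\theta$, in $s-\theta'$ and in $\alpha$ at most $\alp/4$ each, where $\alp$ denotes the nominal value of $\alpha$. Since the fire is sharp, each of the four ReLU arguments in (2) then has its nominal sign. The destination register is therefore exactly $0$ outside the selected set $S$, and at least $2^{-L-1}u$ on $S$.

If the destination is $o_\gamma$, then precisely the nodes of $S$ emit $\gamma$, once. The final *clear* makes the unit registers exactly $0$ again, so no error is carried into the next experiment.

**Answers.** Add a register $e$, initially $0$, with the update

$$e\leftarrow\min\big(2\bar e+\bar p,\ \bar\varphi-\bar b_{\rm reset}\big).$$

We always have $0\le e\le\varphi$. If $S=\emptyset$, then $e$ stays $0$.

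Suppose $S\ne\emptyset$. In the absence of a reset we have $e_{t+1}\ge Pe_t$. The nonzero entries of $P$, which include the diagonal, are at least $1/n$. So $n$ steps after the fire we have $e\ge2^{-L-1}n^{-n}u\ge2^{-L-1}n^{-n-1}\varphi$ on all of $C$. Moreover, $e_t\ge\lambda\varphi_t$ implies $e_{t+1}\ge\min(2\lambda,1)\,\varphi_{t+1}$. After $O(L+n\log n)$ steps, $e=\varphi$ holds exactly.

The controller's outside input is the register with update $\min(\bar e,\bar b_{\rm read})$, which is $0$ while the read pulse is off. The controller waits long enough for $e$ to saturate, and then issues that pulse. The input equals $\varphi_t$ at all nodes if $S\neq\emptyset$, and $0$ at all nodes otherwise. This is the form required above, so by induction on time the controller remains exact. It stores the answer in its control state and resets $e$.

An experiment of length $L$ takes $O(n^4L)$ steps, including all waiting. Every other step of the probing algorithm takes $O(1)$ steps. ∎

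## Appendix C: Further Results

**Proof of Corollary 5.1.** Give the controller a second counter, which holds $\Delta$. In Lemma 3.2 use only $\Delta'=\Delta$. Then $Q'=Q$, so $v_i'$ has the same color in every round as the nodes of $B_i$. The proof of Lemma 4.5 now works for every mp-invariant $F$.

Conversely, two pairs of equal size with equal colors in all rounds are proportional with $\lambda=1$. They have the same $\Delta$, and hence the same states at all times.

For a graph function on a connected graph, also require $\sum_ib_i=n$ in Lemma 3.2. The $b_i$ are determined up to a common factor, so they must be the true class sizes. Then Color Refinement does not distinguish $G'$ from $G$, and every class emits the value of the function on $G'$. ∎

**Proof of Corollary 5.2.** A $1-o(1)$ fraction of all graphs are connected and have $n$ distinct colors after two rounds (Babai, Erdős and Selkow 1980). Labels can only refine the coloring.

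Run the algorithm of Lemma 4.5 with $F$ on such a graph. Since $r(G)\le2$, its cost is polynomial. It finds $n$ singleton classes, so $Q=A+I$ up to the order of the nodes. In Lemma 3.2, the conditions $\sum_ib_i\le n$ and $Q'_{ij}\le b_j$ force $b_i=1$ and $Q'=Q$. Thus $(G',v_i')$ is isomorphic to $(G,v)$, where $B_i=\{v\}$, and the output is correct. Now apply Lemma 4.6. ∎

**Proof of Corollary 5.3.** Give the controller an additional counter, initialized through $h$ with the code of a Turing machine for $F$. Evaluate $F$ by a universal machine. No other part of the construction depends on $F$. ∎

**Proof of Proposition 5.4.** Order $\Sigma$. Let $F(G,v)$ be the least label in $N[v]$ other than $\operatorname{lab}(v)$, or $\operatorname{lab}(v)$ itself if there is no such label. This classifier is computable and conv-invariant.

Let $G$ be a single edge. At time $0$ a node's state depends only on its own label, which does not determine its answer. So a correct network cannot finish at time $0$. The two rows of $\hat A$ are equal, so the two nodes have equal states from time $1$ on, and they give the same output. If their labels differ, however, their correct outputs differ. ∎
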